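# Agreement Alone Identifies the Common Factor in Deep Generalized Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep generalized canonical correlation analysis (DGCCA) trains one encoder per view so that the encoders agree. Agreement can be reached trivially, so existing identifiability theorems add safeguards such as whitening, decoders or entropy terms. These theorems describe global optima, and do not say what training returns. We show that the safeguards can be removed, and that training can then be analyzed. Add a frozen random function to each encoder, and let the optimizer see it only through differences between views. Under a smoothness condition, no such optimizer can collapse the code, whatever the architecture. The error in recovering an $F$-dimensional common factor is then of the order of the test disagreement. This holds as soon as the code has $F+1$ coordinates, and that threshold is sharp. For wide two-layer networks, the random initialization already acts as the frozen function. We prove that plain gradient descent on the agreement loss, for which constant encoders are global minimizers, identifies the common factor with polynomially many samples, neurons and steps.

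**Index Terms**—Generalized canonical correlation analysis, identifiability, representation collapse, gradient descent.

## I. Introduction

When several sensors observe one phenomenon, each records it together with much that is irrelevant. The part that all sensors share is often the part of interest. Canonical correlation analysis (CCA) [2] extracts it by making linear functions of the views agree. Deep CCA [3] and its multiview version DGCCA [4] use neural networks in place of the linear functions.

Neural networks can agree for the wrong reasons: they can discard part of the common factor, or memorize the sample. Karakasis and Sidiropoulos [1] examined these failures and proposed reconstructing each view from the codes of the others. They proved that the population optima of their criterion identify the common factor when the conditional mean of the views is injective.

Their theorem, like its counterparts in [6]–[9], concerns the global optimum of a nonconvex problem. A user has only the output of an optimizer run on finitely many samples. The recent tutorial [10] lists, among the basic requirements of the subject, conditions under which a finite-sample estimator returns the common factor and not an artifact of the data.

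In this work we give such conditions for trained networks. A random function of the views contains a random linear copy of the common factor, and this copy is the same in every view. It cancels from every difference between views. An optimizer that sees only differences therefore cannot remove it, and when that optimizer makes the encoders agree, the private components disappear while the copy stays. This leads to three results.

- **Theorem 1** turns agreement into identification for every architecture and every optimizer of this kind.
- **Proposition 1** shows that its code dimension $F+1$ cannot be lowered.
- **Theorem 2** is an end-to-end guarantee for gradient descent on all weights of two-layer networks, with nothing frozen and no loss other than disagreement.

## II. Background and Related Prior Work

### A. Deep Generalized CCA and Its Trivial Solutions

Given views $x^{(1)},\dots,x^{(K)}$, DGCCA seeks encoders $f_k$ and a code $\hat g$ that solve

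$$\min\ \sum_{k=1}^K \mathbb E\|f_k(x^{(k)})-\hat g\|^2\quad\text{s.t.}\quad \mathbb E\hat g=0,\quad \mathbb E\hat g\hat g^\top=I. \tag{1}$$

Without the constraints, constant encoders are optimal. With them, a whitened but non-invertible function of the common factor is still optimal. On a finite sample, rich encoders can fit any whitened table of codes [1].

### B. Identifiability at a Global Optimum

Autoencoding terms were added to deep CCA in [5]. Lyu et al. [6] proved identifiability for invertible encoders, which must also represent the private components. They bounded a measure of private leakage by $O(M^{-1/3})$ for $M$ samples, apart from approximation error, assuming an exact solution of their constrained problem. Von Kügelgen et al. [7] and Yao et al. [8] enforce invertibility by maximizing entropy, with the common dimension known.

The criterion of [1] avoids the private components. Among exactly agreeing whitened codes, it minimizes $\sum_k\mathbb E\|w_k(\hat g)-x^{(k)}\|^2$ over decoders $w_k$. It therefore detects the common factor only through conditional means. Han et al. [9] identify subspaces under parametric latent laws. Their finite-sample bounds treat the encoders as fixed and leave optimization aside.

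### C. Guarantees for Algorithms

Alternating conditional expectations [11] and alternating diffusion [12] have a convergence theory, but they are spectral procedures and do not describe network training. In self-supervised learning, collapse is prevented by predictors, stop-gradients or additional loss terms, and existing analyses study those devices [13]–[17]. To our knowledge, no earlier result derives nonlinear identifiability from training on the agreement loss alone, or holds for arbitrary architectures and optimizers.

### D. Ideas Used in the Proofs

Adding a frozen random network to a trainable one is due to Osband et al. [18], who used it to represent uncertainty. Grill et al. [13] observed that regressing on a fixed random network avoids collapse. Our hiding argument is related to the randomized computation of null vectors [19] and to witness hiding in cryptography [20]. The counts $2F+1$ and $F+1$ come from embedding theory [21], [22]. Theorem 2 also uses lazy training [23], [24], a leave-one-out leverage argument as in [25], and the ridgelet representation [26]. We prove the versions that we need.

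## III. Proposed Framework

### A. Multiview Generative Model

We adopt the model of [1]. For $K\ge2$,

$$x^{(k)}=v_k(g,c^{(k)}),\qquad k=1,\dots,K, \tag{2}$$

where the private components $c^{(k)}$ are conditionally independent given the common factor $g$. The factor lies in a compact set $\mathcal G\subset\mathbb R^F$, and view $k$ lies in a compact set $\mathcal X_k\subset\mathbb R^{D_k}$. We fix a conditional law of $x^{(k)}$ for every $g\in\mathcal G$ and call its support $\mathcal X_k(g)$. We observe the views $x_i^{(k)}$ of $M$ independent samples, whose common factors $g_i$ are hidden.

Throughout, one view is assumed to vary regularly with $g$:

**(A)** For all $g,g'\in\mathcal G$, the conditional laws of $x^{(1)}$ given $g$ and given $g'$ can be coupled so that the two draws are within distance $\Lambda\|g-g'\|$.

This holds if $x^{(1)}$ is a function of $g$ and independent noise that is $\Lambda$-Lipschitz in $g$. It also holds whenever $\mathcal G$ is finite. It does not restrict the strength of the private components.

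*On measuring identification.* We write $\|\cdot\|$ for Euclidean and spectral norms. Consider Lipschitz encoders $f_k:\mathcal X_k\to\mathbb R^m$, with Lipschitz constants measured in the norm $\|\cdot\|_\infty$ on $\mathbb R^m$. Define

$$\gamma(g)=\operatorname{med}\,[f_1(x^{(1)})\mid g],$$

the coordinatewise lower median of the first code. Let $\psi(z)$ be a point $g'\in\mathcal G$ minimizing $\|z-\gamma(g')\|_\infty$, with ties broken lexicographically. The map $\gamma$ is the unavoidable reparametrization of $g$, and $\psi$ undoes it. Neither is used in training.

For an independent test sample, put

$$\begin{aligned}
\mathrm{dis}&=\max_{j,k}\|f_j(x^{(j)})-f_k(x^{(k)})\|_\infty,\\
\mathrm{leak}&=\max_k\|f_k(x^{(k)})-\gamma(g)\|_\infty,\\
\mathrm{err}&=\max_k\|\psi(f_k(x^{(k)}))-g\|.
\end{aligned}$$

Only the disagreement is observable. Identification means that the leakage and the error are both small. We measure the stability of the inverse by

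$$\omega(g,t)=\max\{\|g'-g\|:\ g'\in\mathcal G,\ \|\gamma(g')-\gamma(g)\|_\infty\le t\}.$$

The triangle inequality gives

$$\mathrm{err}\le\omega(g,2\,\mathrm{leak}). \tag{3}$$

Unless stated otherwise, probabilities are over the training sample, the randomness of training and the test sample.

### B. Proposed Formulation

We write each encoder as

$$f_k=p_k+n_k,\qquad p_k(x)=\Xi^\top\phi_k(x).$$

The function $n_k$ is trainable and arbitrary. The *mask* $p_k$ is frozen: $\phi_k:\mathcal X_k\to\mathbb R^N$ is a fixed continuous feature map, and $\Xi$ is an $N\times m$ standard Gaussian matrix. Independent masks correspond to feature maps that use disjoint coordinates.

We allow $N=\infty$, with $\phi_k$ valued in $\ell^2$, provided that the series converges uniformly almost surely. This includes centered Gaussian processes with continuous paths [28, Sec. 3.1].

Let $y_{ik}=p_k(x_i^{(k)})+\tau\xi_{ik}$, where $\tau\ge0$ and the $\xi_{ik}\sim\mathcal N(0,I_m)$ are independent and drawn once. The proposed problem is

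$$\min_{n_1,\dots,n_K}\ \sum_{i=1}^M\sum_{j<k}\big\|n_j(x_i^{(j)})-n_k(x_i^{(k)})+y_{ij}-y_{ik}\big\|^2. \tag{4}$$

For $\tau=0$ this is the sample version of (1) with its constraints deleted. It is an ordinary least-squares regression.

We call a learner *blind* if its output $(n_1,\dots,n_K)$ is a measurable function of the samples, the differences $y_{ij}-y_{ik}$, and side information. The samples, their hidden factors and the side information must be jointly independent of $(\Xi,\xi)$.

Every optimizer that accesses the masks only through the terms of (4) is blind. This includes SGD and Adam, with any weight decay, dropout or normalization inside the $n_k$. The side information may even include the true model. The collapsed choice $n_k=-p_k$ solves (4) when $\tau=0$, but the next theorem shows that a blind learner cannot find it.

**Theorem 1.** *Under (2) and (A), suppose that an $N\times F$ matrix $U$ with $\|U\|\le R$ satisfies*

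$$\|U^\top\phi_k(x)-g\|\le\nu\quad\text{for all }k,\ g\in\mathcal G,\ x\in\mathcal X_k(g). \tag{5}$$

*Let $\tau\ge\nu\sqrt{KM}/R$, $\rho=\sqrt2R$ and $m\ge F+1$. The following hold for every blind learner that returns Lipschitz encoders.*

*(a) For all $g\in\mathcal G$, $t,L>0$ and $\delta>4\nu$,*

$$\mathbb P\big(\omega(g,t)>\delta,\ \operatorname{Lip}f_1\le L\big)\le Q(t,\delta):=2\,[20(1+\rho\Lambda L)]^F\Big(\frac{4\rho t}{\delta}\Big)^{m-F}. \tag{6}$$

*Consequently, for every $\eta>0$,*

$$\mathbb P(\mathrm{leak}>2\eta\ \text{ or }\ \mathrm{err}>\delta)\le3\,\mathbb P(\mathrm{dis}>\eta)+\mathbb P(\operatorname{Lip}f_1>L)+Q(4\eta,\delta). \tag{7}$$

*(b) Let $\nu=0$. With probability one over training, $\omega(g,0)=0$ for almost every $g$, and if $m\ge2F+1$ then $\gamma$ is injective on all of $\mathcal G$. If the trained encoders agree almost surely, then $f_k(x^{(k)})=\gamma(g)$ almost surely for all $k$.*

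*(c) If $m\ge F+2$, there is a random matrix $W$, independent of the test sample, such that for all $k$,*

$$\mathbb E\|Wf_k(x^{(k)})-g\|^2\le\nu^2+\frac{\rho^2F}{m-F-1}\cdot\frac{\mathbb E\|f_k(x^{(k)})\|^2}{m}.$$

All proofs are in the Appendix. By (7), when the Lipschitz constant stays bounded, the error is of the order of the disagreement plus $\nu$. No optimality of the learner is required, and only an upper bound on $F$ is needed. Part (c) says that a long code of bounded average power determines $g$ nearly linearly.

**Remark III.1 (Condition (5)).** As in [1], suppose that $u_k(x)=g$ on $\mathcal X_k(g)$ for some partial inverses $u_k$. Suppose also that each $u_k$ is $C^\infty$ near $\mathcal X_k$.

- For independent Matérn masks, (5) holds with $\nu=0$, because their reproducing kernel Hilbert spaces are Sobolev spaces. One mask distribution, with $\tau=0$, thus serves all smooth models.
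- For the random two-layer networks of Section III-C, Step 4 of the proof of Theorem 2 gives $R=O(1)$ and $\nu=O_P(N^{-1/2})$.

Some condition on the masks is needed. If the observed differences determine $\Xi$, a blind learner can return $n_k=-p_k$.

**Remark III.2 (Every Lipschitz interpolator works).** Let $\nu=\tau=0$. Suppose that the joint support of the views splits into $O(\epsilon^{-\bar d})$ cells of diameter $\epsilon$, and that a blind learner fits (4) exactly. By exchangeability, the test sample lands in a cell without training samples with probability $O(\epsilon^{-\bar d}/M)$. Otherwise $\mathrm{dis}\le2\epsilon\max_k\operatorname{Lip}f_k$. If these Lipschitz constants are $O_P(1)$, then (7) gives leakage and error $O_P(M^{-1/\bar d})$. For Lipschitz masks, it suffices to choose an exact fit with nearly minimal $\max_k\operatorname{Lip}n_k$, because $n_k=-p_k$ is an exact fit.

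**Remark III.3 (Shared encoders).** The theorem allows $\phi_1=\phi_2$ and $n_1=n_2$. It therefore covers self-supervised learning from two augmentations, with no negative pairs, predictor or stop-gradient.

The extra coordinate in Theorem 1 is necessary for every blind learner. Write $g[l]$ for the $l$th coordinate of $g$.

**Proposition 1.** *Let $m\le F$, and let the law of $g$ have a positive density on some ball. Suppose that (5) holds with $\nu=0$ for the vector $(g,g[1]^2)$ in place of $g$, as it does for the Matérn masks above. Then, for every blind learner that returns Lipschitz encoders, there is positive probability that $\gamma$ is not injective on any set of full measure.*

### C. Proposed Algorithm

Problem (4) can be given to any optimizer. The masks are evaluated once per sample, and neither decoders nor singular value decompositions are needed. For wide networks, even the masks can be dropped. Let $\tilde x=(x,1)$ and

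$$f_k(x)=\frac1{\sqrt N}\sum_{j=1}^Na_{kj}\,\sigma(w_{kj}^\top\tilde x).$$

**Algorithm 1.** Draw $a_{kj}\sim\mathcal N(0,I_m)$ and $w_{kj}\sim\pi_k$ independently. Run $T$ steps of gradient descent with step size $\kappa$, on all the $a_{kj}$ and $w_{kj}$, for the loss

$$\frac1{2M}\sum_{i=1}^M\sum_{k=1}^K\Big\|f_k(x_i^{(k)})-\frac1K\sum_{l=1}^Kf_l(x_i^{(l)})\Big\|^2. \tag{8}$$

Fix an integer $r\ge2$. We make the following choices.

- The activation $\sigma$ is bounded and nonconstant, with bounded derivatives of every order. An example is $\tanh$.
- Each $\pi_k$ has a finite moment of order $2r$ and a density bounded below by $c(1+\|w\|)^{-q}$ for some $c,q>0$. An example is a Student law with more than $2r$ degrees of freedom.
- The step size is a constant $\kappa\in(0,1/B]$, where $B=\sup\sigma^2+\sup(\sigma')^2\cdot\max_k\max_{\mathcal X_k}\|\tilde x\|^2$.

**Theorem 2.** *Under (2) and (A), assume that*

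*(i) there are functions $u_k$, each $C^\infty$ near $\mathcal X_k$, with $u_k(x)=g$ on $\mathcal X_k(g)$;*

*(ii) for some $d>0$, each $\mathcal X_k$ can be covered by $O(\epsilon^{-d})$ balls of radius $\epsilon$.*

*Run Algorithm 1 with any fixed $m\ge F+1$, any $T\ge M^{1+2r/d}$ and any $N\ge T^8$. Then, as $M\to\infty$,*

$$\mathrm{leak}=O_P(M^{-r/d}),\qquad \mathrm{err}=O_P(M^{-r/d}).$$

*Moreover, $\omega(g,t_M)=O_P(t_M)$ for every sequence $t_M\ge M^{-r/d}$.*

The last statement says that the code does not shrink: distinct values of $g$ stay separated while the leakage vanishes.

**Remark III.4 (Complexity).** Assumption (ii) always holds with $d=\max(2,D_1,\dots,D_K)$. With $r=d$, accuracy $\varepsilon$ at fixed confidence takes $O(\varepsilon^{-1})$ samples, $O(\varepsilon^{-3})$ steps and polynomial width. The exponents do not depend on the dimensions, although the constants do.

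**Remark III.5 (Dependent private components).** Conditional independence is needed only for the rate. Suppose instead that any continuous encoders which agree almost surely are functions of $g$. Without this, the views would share more than $g$. The leakage and error in Theorem 2 then still tend to zero in probability, as shown at the end of the Appendix.

## IV. An Example

Let $g$ be uniform on $[1,2]$, and let

$$x^{(k)}=g\,(\cos c^{(k)},\ \sin c^{(k)}),$$

where the phases are uniform and independent of each other and of $g$. The views share an amplitude and have private phases.

Here $\mathbb E[x^{(k)}\mid g]=0$. In the criterion of [1], the best decoder is therefore zero for every feasible code, and all feasible codes are optimal. They include the standardized version of $(g-3/2)^2$, which is not invertible. A longer code does not help, since whitened powers of $(g-3/2)^2$ are also optimal.

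Our assumptions hold with $\Lambda=1$, $u_k(x)=\|x\|$ and $d=2$. Algorithm 1 with two outputs recovers the amplitude with error $O_P(M^{-r/2})$.

## V. Conclusions

Trivial solutions of DGCCA need not be removed from the objective. It is enough to withhold from the optimizer the information needed to reach them. Identification then reduces to regression, for any architecture, and gradient descent on wide two-layer networks provably succeeds.

The results have limits. They replace the conditional-mean assumptions of [1] with regularity assumptions that [1] does not make. The constant $R$ can be large in high dimension, in which case very accurate agreement is needed. Theorem 2 is confined to the lazy regime, and outside it our guarantee requires the explicit mask. We have not analyzed whitening inside the training loop, and we report no experiments.

## Appendix

### Three Lemmas

We use two properties of the lower median. If $Y\le Y'+c$ under some coupling, then $\operatorname{med}Y\le\operatorname{med}Y'+c$. A closed interval of probability greater than $1/2$ contains the median.

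The first property and (A) give $\operatorname{Lip}\gamma\le\Lambda\operatorname{Lip}f_1$. The first property also shows that changing $f_1$ uniformly by at most $\epsilon$ changes $\gamma$ by at most $\epsilon$.

**Lemma 1.** *For fixed encoders and $\eta\ge0$, $\ \mathbb P(\mathrm{leak}>2\eta)\le3\,\mathbb P(\mathrm{dis}>\eta)$.*

*Proof.* Let $q=\mathbb P(\mathrm{dis}>\eta)$. By Markov's inequality, with probability at least $1-2q$,

$$\mathbb P\big(\|f_1(x^{(1)})-f_2(x^{(2)})\|_\infty>\eta\ \big|\ g,x^{(2)}\big)<\tfrac12.$$

The law of $x^{(1)}$ given $(g,x^{(2)})$ equals its law given $g$. On this event, therefore, $\|\gamma(g)-f_2(x^{(2)})\|_\infty\le\eta$. Intersect it with the event $\mathrm{dis}\le\eta$. ∎

**Lemma 2.** *Let $\Xi$ be a standard Gaussian matrix with $m$ columns. Let $V$ be a fixed matrix with the same number of rows, $F$ columns and $\|V\|\le\rho$. On an enlarged probability space,*

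$$\Xi=\rho^{-1}VZ^\top+\Xi',$$

*where $Z$ is an $m\times F$ standard Gaussian matrix independent of $\Xi'$.*

*Proof.* Take an independent $F\times m$ standard Gaussian matrix $G$, and set

$$Z^\top=\rho^{-1}V^\top\Xi+(I-\rho^{-2}V^\top V)^{1/2}G.$$

Then $Z$ is standard Gaussian. Corresponding columns of $\Xi$ and $Z^\top$ have cross-covariance $V/\rho$, and different columns are independent. Hence $\Xi-\rho^{-1}VZ^\top$ and $Z$ are jointly Gaussian and uncorrelated. ∎

**Lemma 3.** *Let $f_1=\rho^{-1}Za+h$, where $Z$ is an $m\times F$ standard Gaussian matrix, $m\ge F+1$, and $a,h$ are fixed continuous functions. Suppose that $\|a(x)-g\|\le\nu$ on $\mathcal X_1(g)$ for all $g$. Then, whenever $\Delta=\|g-g'\|>4\nu$,*

$$\mathbb P\big(\|\gamma(g)-\gamma(g')\|_\infty\le t\big)\le(2\rho t/\Delta)^m. \tag{9}$$

*Moreover, (6) holds.*

*Proof.* Let $e=(g-g')/\Delta$. The coordinate $\gamma_l$ depends only on row $l$ of $Z$. Add $se^\top$ to that row, with $s>0$. Coordinate $l$ of $f_1$ then changes by at least $s(e^\top g-\nu)/\rho$ on $\mathcal X_1(g)$, and by at most $s(e^\top g'+\nu)/\rho$ on $\mathcal X_1(g')$. So $\gamma_l(g)-\gamma_l(g')$ increases by at least $s\Delta/(2\rho)$.

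Condition on the part of the row orthogonal to $e$. The event $|\gamma_l(g)-\gamma_l(g')|\le t$ confines a standard normal variable to an interval of length at most $4\rho t/\Delta$. Its probability is thus at most $2\rho t/\Delta$. The rows are independent, which proves (9).

For (6), we may assume $\rho t\le\delta$, since otherwise $Q(t,\delta)>1$. Put $L'=\Lambda L+1/\rho$ and $\delta_j=2^j\delta$ for $j\ge0$. The shell

$$\{g'\in\mathcal G:\ \delta_j<\|g'-g\|\le2\delta_j\}$$

contains a $(t/L')$-net of size at most $(1+4\delta_jL'/t)^F\le(5\delta_jL'/t)^F$.

If $\operatorname{Lip}f_1\le L$ and $\omega(g,t)>\delta$, then some net point $g'$ satisfies $\|\gamma(g')-\gamma(g)\|_\infty\le2t$. By (9), this has probability at most

$$\sum_{j\ge0}\Big(\frac{5\delta_jL'}t\Big)^F\Big(\frac{4\rho t}{\delta_j}\Big)^m=(20\rho L')^F\sum_{j\ge0}\Big(\frac{4\rho t}{\delta_j}\Big)^{m-F}\le Q(t,\delta).\qquad∎$$

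### Proof of Theorem 1

Condition on the training samples, their factors $g_i$ and the side information. Stack the rows $\xi_{ik}^\top$ below $\Xi$. Form $V$ by stacking the rows

$$\tau^{-1}\big(g_i-U^\top\phi_k(x_i^{(k)})\big)^\top$$

below $U$, taking these rows to be zero if $\nu=0$. Then $\|V\|^2\le R^2+R^2=\rho^2$.

Apply Lemma 2 to the stacked Gaussian matrix. The term $\rho^{-1}VZ^\top$ contributes

$$\rho^{-1}Z\Big(U^\top\phi_k(x_i^{(k)})+g_i-U^\top\phi_k(x_i^{(k)})\Big)=\rho^{-1}Zg_i$$

to $y_{ik}$. This does not depend on $k$. The differences $y_{ij}-y_{ik}$ are therefore functions of $\Xi'$ alone, and so is the output of a blind learner. Hence

$$f_k=\rho^{-1}ZU^\top\phi_k+h_k,\qquad(h_1,\dots,h_K)\text{ independent of }Z. \tag{10}$$

(a) Conditioning on $h_1$ and applying Lemma 3 gives (6). Combining (6) with Lemma 1 and (3) gives (7).

(b) In (6), let $t\to0$, then $\delta\to0$, then $L\to\infty$. For each $g$ we obtain $\omega(g,0)=0$ almost surely, and Fubini's theorem gives the first claim.

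Now let $m\ge2F+1$. The set of pairs in $\mathcal G^2$ at distance at least $\delta$ contains a $t$-net of size $O(t^{-2F})$. If $\operatorname{Lip}f_1\le L$ and one such pair has equal images, then some pair in the net has images within $2\Lambda Lt$. By (9), this has probability $O(t^{m-2F})$. Take the same limits. The last claim is Lemma 1 with $\eta=0$.

(c) Let $Z^+=(Z^\top Z)^{-1}Z^\top$ and $W=\rho Z^+$. By (10),

$$Wf_k-g=(U^\top\phi_k-g)+\rho Z^+h_k.$$

The cross term has mean zero, by the symmetry $Z\mapsto-Z$. Rotation invariance and the inverse Wishart mean $\mathbb E(Z^\top Z)^{-1}=I/(m-F-1)$ give

$$\mathbb E\big[(Z^+)^\top Z^+\big]=\frac{F}{m(m-F-1)}\,I_m.$$

Finally, $\mathbb E\|h_k\|^2\le\mathbb E\|f_k\|^2$, because averaging (10) over $Z$ gives $h_k$. ∎

### Proof of Proposition 1

The derivation of (10), applied to $(g,g[1]^2)$, gives

$$\gamma(g)=\rho^{-1}Z\begin{bmatrix}g\\ g[1]^2\end{bmatrix}+H(g),$$

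where $H$ is bounded and independent of the standard Gaussian matrix $Z$.

Let $g^0$ be the center of the ball in the statement, and let

$$\Phi(g)=\big((g[1]-g^0[1])^2,\ g[2],\dots,g[F]\big).$$

The ball contains disjoint compact sets $O_+$ and $O_-$ that $\Phi$ maps homeomorphically onto one closed ball $\mathcal B$, of radius $2\epsilon$ say.

Given $H$, choose $s$ so large that $\sup\|H\|/s<\epsilon/2$. Let $\Psi$ consist of $\gamma/s$, with $g^0[1]^2$ added to its first coordinate, followed by $g[m+1],\dots,g[F]$. Since $Z$ has full support, $\sup\|\Psi-\Phi\|\le\epsilon$ with positive probability.

On this event, take $y$ within $\epsilon$ of the center of $\mathcal B$. The continuous map

$$z\mapsto y+z-\Psi\big((\Phi|_{O_\pm})^{-1}(z)\big)$$

sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, so $y\in\Psi(O_+)\cap\Psi(O_-)$.

A Lipschitz map between subsets of $\mathbb R^F$ sends Lebesgue null sets to null sets. The two images therefore still meet after any null set is removed from $O_+\cup O_-$. Points with equal images under $\Psi$ have equal images under $\gamma$. ∎

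### Proof of Theorem 2

Put $\eta_M=M^{-r/d}$. Constants $C$ do not depend on $M$, $T$ or $N$. We use the following uniform law [27, Thm. 19.5 and Ex. 19.7].

**(U)** Let $Y_j$ be i.i.d. random functions on a bounded Euclidean set, whose supremum norms and Lipschitz constants are square integrable. Then $\sup|N^{-1}\sum_{j\le N}Y_j-\mathbb EY_1|=O_P(N^{-1/2})$.

Using the initial hidden weights, define

$$\phi_k(x)=N^{-1/2}\big(\sigma(w_{kj}^\top\tilde x),\ \sigma'(w_{kj}^\top\tilde x)\,\tilde x\big)_{j\le N},$$

and place different views in orthogonal blocks of one Euclidean space. Then $\|\phi_k\|^2\le B$ on $\mathcal X_k$. On a fixed ball containing $\mathcal X_k$, the derivatives of $\phi_k$ up to order $r$ are bounded by

$$\Gamma=C\Big(\frac1N\sum_{k,j}(1+\|w_{kj}\|)^{2r}\Big)^{1/2},\qquad \mathbb E\Gamma^2\le C.$$

Let $\Theta_0$ have the initial $a_{kj}^\top$ in the rows that correspond to the entries $\sigma(w_{kj}^\top\tilde x)$, and zeros in the other rows. The initial encoders are then $\Theta_0^\top\phi_k$. Set

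$$\phi_{ik}=\phi_k(x_i^{(k)})-\frac1K\sum_l\phi_l(x_i^{(l)}),\qquad A_i=\sum_k\phi_{ik}\phi_{ik}^\top,\qquad \hat A=\frac1M\sum_{i\le M}A_i.$$

Centering is an orthogonal projection and the blocks are orthogonal, so $0\preceq\kappa\hat A\preceq I$. We compare the networks $f_k^s$ after $s$ steps with

$$\tilde f_k^s=\Theta_s^\top\phi_k,\qquad \Theta_s=(I-\kappa\hat A)^s\Theta_0.$$

**Step 1: The networks follow the linear model.** Let $e_{ik}^s$ be the residuals inside the norm in (8), and write $|e|^2=M^{-1}\sum_{i,k}\|e_{ik}\|^2$. Put

$$E=1+|e^0|=O_P(1),\qquad \alpha=1+\max_{k,j}\|a_{kj}\|=O_P(\sqrt{\log N}).$$

Let $J(\theta,x)$ be the Jacobian of $a\sigma(w^\top\tilde x)$ with respect to $\theta=(a,w)$. On the convex set $\|a\|\le\alpha$, it is bounded by $C\alpha$ and is $C\alpha$-Lipschitz in $\theta$. The update is

$$\theta_{kj}^{s+1}-\theta_{kj}^s=-\frac{\kappa}{M\sqrt N}\sum_iJ(\theta_{kj}^s,x_i^{(k)})^\top e_{ik}^s.$$

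Since $\mathbb Ea_{kj}a_{kj}^\top=I$, (U) gives

$$\Delta_0:=\max_k\sup_{x,x'\in\mathcal X_k}\Big\|\frac1N\sum_jJ(\theta_{kj}^0,x)J(\theta_{kj}^0,x')^\top-\phi_k(x)^\top\phi_k(x')\,I\Big\|=O_P(N^{-1/2}).$$

With sufficiently large constants, put

$$\mu=C\alpha E/\sqrt N,\qquad \zeta=CE(\alpha^2T\mu+\Delta_0)=O_P\big(T(\log N)^{3/2}N^{-1/2}\big).$$

Because $N\ge T^8$, we have $T\mu\le1$ and $\sqrt K\,T\zeta\le1$ with probability tending to one. On this event we show by induction that $|e^s|\le E$ and $\|a_{kj}^s\|\le\alpha$ for all $s\le T$.

Suppose that this holds up to time $s<T$. Each neuron then moves by at most $\mu$ per step through time $s+1$, so $\|a_{kj}^{s+1}\|\le\alpha$. Along this path each Jacobian stays within $C\alpha T\mu$ of its initial value. Integrating the Jacobian along the last step gives

$$f_k^{s+1}(x)=f_k^s(x)-\frac\kappa M\sum_i\phi_k(x)^\top\phi_k(x_i^{(k)})\,e_{ik}^s+\zeta_k^s(x),\qquad\sup_{\mathcal X_k}\|\zeta_k^s\|\le\zeta. \tag{11}$$

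The linear model satisfies (11) with its own residuals $\tilde e^s$ and no error term.

Let $\Pi$ denote centering across views, and let $G$ be the Gram matrix of the vectors $\phi_k(x_i^{(k)})$. Apart from the error term, both residual vectors are updated by $I-(\kappa/M)\Pi G\Pi$, which has norm at most one. Hence

$$|\tilde e^{s+1}|\le|e^0|,\qquad |e^{s+1}-\tilde e^{s+1}|\le\sqrt K(s+1)\zeta\le1.$$

This closes the induction.

From now on, $f_k$ and $\tilde f_k$ denote the functions at time $T$. Summing the differences of the two recursions gives

$$\varepsilon_0:=\max_k\sup_{\mathcal X_k}\|f_k-\tilde f_k\|=O_P(T^2\zeta)=O_P(T^{-1/2})=O_P(\eta_M). \tag{12}$$

**Step 2: The encoders agree on a test sample.** Give the test sample the index $M+1$. Given the hidden weights and all samples, each column of $\Theta_T$ is centered Gaussian. Its covariance is at most

$$(I-\kappa\hat A)^{2T}\preceq(I+2\kappa T\hat A)^{-1}\preceq\lambda(\lambda I+M\hat A)^{-1} \tag{13}$$

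for every $\lambda\ge M/(2\kappa T)$.

Let $S=\sum_{i\le M+1}A_i$ and $\ell=\operatorname{tr}[A_{M+1}(\lambda I+S)^{-1}]$. If $\ell\le1/2$, then $A_{M+1}\preceq\frac12(\lambda I+S)$, and so $\lambda I+M\hat A\succeq\frac12(\lambda I+S)$. In that case (13) gives

$$\mathbb E\big[\operatorname{tr}(\Theta_T^\top A_{M+1}\Theta_T)\ \big|\ \text{hidden weights, samples}\big]\le2m\lambda\ell\le m\lambda. \tag{14}$$

The trace is the sum of squared residuals of the linear model on the test sample.

To bound $\ell$, take $\epsilon$-nets of the sets $\mathcal X_k$. Let $\mathcal V$ be the span of the derivatives of the $\phi_k$ of order less than $r$ at the net points. By (ii), $\dim\mathcal V\le C\epsilon^{-d}$. By Taylor's theorem, $\phi_k(x)$ is within $C\Gamma\epsilon^r$ of $\mathcal V$ for all $x\in\mathcal X_k$.

The matrix $S(\lambda I+S)^{-1}$ is at most $I$ and at most $S/\lambda$. Compute its trace using the first bound on $\mathcal V$ and the second on $\mathcal V^\perp$. Exchangeability of the samples then gives

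$$\mathbb E\ell=\frac{\mathbb E\operatorname{tr}[S(\lambda I+S)^{-1}]}{M+1}\le\frac{C\epsilon^{-d}}M+\frac{C\epsilon^{2r}}\lambda.$$

For a large constant $b$, choose $\epsilon=(b/M)^{1/d}$ and $\lambda=b\epsilon^{2r}=b^{1+2r/d}\eta_M^2$. This $\lambda$ is admissible because $M/T\le\eta_M^2$. Markov's inequality gives $\mathbb P(\ell>1/2)\le C/b$.

Since $b$ is arbitrary, (14) and (12) show that $\mathrm{dis}=O_P(\eta_M)$. Lemma 1 then gives $\mathrm{leak}=O_P(\eta_M)$.

**Step 3: The linear model stays Lipschitz.** Condition on the hidden weights and the samples. A column $\theta$ of $\Theta_T$ has covariance at most $I$. Consider the Gaussian process

$$(x,e)\mapsto\theta^\top D\phi_k(x)\,e,$$

where $x$ ranges over the ball containing $\mathcal X_k$ and $\|e\|\le1$. Since $r\ge2$, its increments have standard deviation at most $C\Gamma\|(x,e)-(x',e')\|$.

The Sudakov–Fernique inequality says that a centered Gaussian process with smaller increment variances has a smaller expected supremum [28, Sec. 2.2]. Comparison with a linear process bounds this expected supremum by $C\Gamma$. Hence $\max_k\operatorname{Lip}\tilde f_k=O_P(1)$.

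**Step 4: A random copy of $g$ survives training.** We first represent smooth functions as mixtures of neurons. Let $u\in C_c^\infty(\mathbb R^D)$, and use the convention $\hat u(z)=\int u(x)e^{-\mathrm iz^\top x}dx$.

The activation $\sigma$ is not a polynomial, so its distributional Fourier transform is not supported at the origin. There is therefore a $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\sigma\hat\chi=(2\pi)^{-D}$. For $w=(w',w_0)\in\mathbb R^D\times\mathbb R$, define

$$\vartheta(w)=\int\hat u(sw')\,|s|^D\chi(s)\,e^{-\mathrm isw_0}\,ds.$$

This is a partial Fourier transform of a Schwartz function, so it is Schwartz. Fourier inversion gives, for every real $y$,

$$\int\vartheta(w',\,y-w'^\top x)\,dw'=(2\pi)^Du(x)\hat\chi(y).$$

Multiplying by $\sigma(y)$ and integrating over $y$ yields

$$u(x)=\int\operatorname{Re}\vartheta(w)\,\sigma(w^\top\tilde x)\,dw.$$

Apply this to each coordinate of $u_k$, after multiplying by a smooth cutoff, and divide by the density of $\pi_k$. Since that density has a polynomial lower bound, we obtain bounded $\mathbb R^F$-valued functions $\beta_k$ with

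$$u_k(x)=\mathbb E_{w\sim\pi_k}\big[\beta_k(w)\,\sigma(w^\top\tilde x)\big]\quad\text{on }\mathcal X_k.$$

Let $U$ have $N^{-1/2}\beta_k(w_{kj})^\top$ in the rows where $\Theta_0$ has $a_{kj}^\top$, and zeros elsewhere. Then $\|U\|\le\rho$ for a constant $\rho$. By (U),

$$\nu_0:=\max_k\sup_{\mathcal X_k}\|U^\top\phi_k-u_k\|=O_P(N^{-1/2}).$$

Since $u_k(x_i^{(k)})=g_i$ for every $k$, we have $\operatorname{tr}(U^\top\hat AU)\le K\nu_0^2$.

Let $U_s=(I-\kappa\hat A)^sU$. The inequality $(1-(1-z)^s)^2\le sz$ on $[0,1]$ gives $\|U_T-U\|^2\le\kappa TK\nu_0^2$. Therefore

$$\nu:=\sup_{\mathcal X_1}\|U_T^\top\phi_1-u_1\|\le(1+\sqrt{KT})\,\nu_0=O_P(\eta_M).$$

Given the hidden weights and the training sample, apply Lemma 2 to the nonzero rows of $\Theta_0$ and the corresponding rows of $U$. The map $\Theta_0\mapsto\Theta_T$ is linear, so

$$\tilde f_1=\rho^{-1}Z\,U_T^\top\phi_1+h,\qquad h\text{ independent of }Z.$$

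**Step 5: Conclusion.** Let $\tilde\omega$ be defined from $\tilde f_1$ as $\omega$ is from $f_1$. Medians are stable under uniform perturbations, so $\omega(g,t)\le\tilde\omega(g,t+2\varepsilon_0)$.

For a large constant $C_1$, the bounds $\varepsilon_0\le C_1\eta_M$, $\nu\le C_1\eta_M$ and $\operatorname{Lip}\tilde f_1\le C_1$ all hold with probability as close to one as desired. Apply Lemma 3 conditionally on the hidden weights, the training sample and $h$, with

$$t=(1+2C_1)\,t_M,\qquad \delta=C_2t_M,\qquad L=C_1,\qquad C_2>4C_1.$$

The resulting bound does not depend on $M$, and it tends to zero as $C_2\to\infty$. Hence $\omega(g,t_M)=O_P(t_M)$. Together with (3) and Step 2, this gives $\mathrm{err}=O_P(\eta_M)$. ∎

### Proof of Remark III.5

The proof of Theorem 2 used conditional independence only through Lemma 1. We replace that lemma by the following claim. For all $L,\epsilon>0$ there is an $\eta>0$ such that $L$-Lipschitz encoders with $\mathbb P(\mathrm{dis}>\eta)\le\eta$ have $\mathrm{leak}\le\epsilon$ almost surely.

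If the claim fails, take counterexamples with $\eta\to0$. After a common constant is subtracted from each tuple, they are uniformly bounded. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. The limiting encoders agree almost surely, so they are functions of $g$ and have zero leakage. Leakage is continuous under uniform convergence, which is a contradiction.

Apply the claim to the $\tilde f_k$, using Steps 2 and 3. By (12), the leakage of the $f_k$ tends to zero in probability. By (3) and the bound on $\omega$ in Step 5, so does the error. ∎
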